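# A Short Proof of the Integral Operator Bounds for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liao, Lin, Yue, and Wang (2017) bound the generalization error of regularized kernel ranking through the eigenvalues of the integral operator. Their main theorem gives a remainder of order $n^{-\alpha/(\alpha+1)}$ when the eigenvalues decay like $i^{-\alpha}$. We give a short, self-contained proof that uses no Talagrand inequality, fixed point, or covering number. We replace random signs by Gaussian vectors in a product, evaluate the resulting supremum as a determinant, and apply Markov's inequality once. Independent elementary arguments give their local Rademacher bound and their $1/n$ remainder under factorial decay. The hypotheses and rates are the original ones. The printed constants need corrections, as we show by counterexamples.

## Introduction

A ranking algorithm learns a scoring function from pairs of examples, and a generalization bound compares its expected loss $L(f)$ with its empirical loss $\hat L_n(f)$. For the regularized minimizer in a reproducing kernel Hilbert space (RKHS), Liu et al. (2017) state bounds of the form

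$$L(f)\le\max\Big\{\frac{k}{k-1}\hat L_n(f),\ \hat L_n(f)+\varepsilon\Big\},\qquad k>1. \tag{1}$$

Their main result, Theorem 3, has $\varepsilon=O(kn^{-\alpha/(\alpha+1)})$ for every bounded Lipschitz loss, convex or not. They reach it by localizing the loss class, concentrating the supremum of an empirical process, estimating a local Rademacher complexity, and solving a fixed point equation. We show that one exponential moment can replace these steps.

Our Theorems 1, 3 and 4 correspond to theirs. The contributions are:

1) A direct proof of the main theorem (Theorem 3), through a determinant bound valid on the whole RKHS (Theorem 2). It rests on Lemmas 2 and 3 and does not use Theorem 1.
2) A proof of the local Rademacher bound (Theorem 1) in which a covariance calculation replaces Talagrand's inequality.
3) A proof of the bound for factorial decay (Theorem 4), with no logarithmic loss.

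The original statements are false as printed, and we make two corrections. The confidence term $8k\ln\delta$ becomes $8kM\ln(1/\delta)$, where $M$ bounds the loss. The constant $c_1$ in Theorems 3 and 4 must depend on the regularization parameter, and in Theorem 4 ours also involves the bound on the kernel.

### Related Work

**Generalization Bounds of Ranking Algorithms** Clémençon, Lugosi, and Vayatis (2008) reduce ranking to independent pairs by the permutation average of Hoeffding (1963). Liu et al. use this reduction, and so do we. Agarwal and Niyogi (2009) treat convex losses by stability, and Rejchel (2012) obtains fast excess risk rates from U-process theory.

**Local Rademacher Complexity** The rescaling in Theorem 1 is that of Bartlett, Bousquet, and Mendelson (2005). Inequalities like Lemma 1 are known through Talagrand's method (Panchenko 2001) and the entropy method (Boucheron, Lugosi, and Massart 2003). Our proof uses the resampling covariance identity of Chatterjee (2008). The idea of deriving concentration from a covariance identity appears in Bobkov, Götze, and Houdré (2001).

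**Shtarkov Integrals** The moment in our main proof is a weighted Shtarkov integral, that is, the integral of a weighted supremum of densities. Grünwald and Mehta (2017) derive risk bounds from such integrals, which they estimate by Talagrand's inequality and covering numbers. Mourtada (2023) proves a comparison principle between Gaussian Shtarkov integrals. Lemma 2 is a binary-to-Gaussian relative of it, proved one coordinate at a time like the usual contraction inequalities (see Maurer 2016). The calculation in Lemma 3 is classical. The same determinant and eigenvalue sum govern Gaussian process regret (Kakade, Seeger, and Foster 2005; Seeger, Kakade, and Foster 2008). What we add is the short link from these objects to (1).

The next section fixes notation. We then prove the basic bound and the eigenvalue bounds, compare them with earlier work, and conclude.

## Notations and Preliminaries

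Let $S=\{z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be i.i.d. from $P$. Let $\mathcal H$ be the separable RKHS of a Mercer kernel $K$ with $\kappa=\sup_{\mathbf x}K(\mathbf x,\mathbf x)<\infty$. The loss $\ell_f(z,z')=\ell(f,z,z')$ takes values in $[0,M]$. For a function $g$ of two examples, put

$$L(g)=\mathbb E\,g(z,z'),\qquad \hat L_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(z_i,z_j),$$

and write $L(f)=L(\ell_f)$ and $\hat L_n(f)=\hat L_n(\ell_f)$. For $\lambda>0$, the algorithm returns

$$f_S\in\arg\min_{f\in\mathcal H}\ \hat L_n(f)+\lambda\|f\|_K^2 .$$

Comparison with $f=0$ gives $\|f_S\|_K^2\le M/\lambda$. The loss is *$\rho$-Lipschitz* if

$$|\ell_f(z,z')-\ell_h(z,z')|\le\rho\big(|f(\mathbf x)-h(\mathbf x)|+|f(\mathbf x')-h(\mathbf x')|\big).$$

As usual, $f_S$ is taken to be measurable and suprema are assumed to reduce to countable subclasses. The latter is automatic for Lipschitz losses.

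Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the integral operator $L_Kf=\mathbb E[K(\cdot,\mathbf x)f(\mathbf x)]$, with eigenfunctions $e_i$ orthonormal in $\mathcal H$. Then, for inputs outside a null set,

$$K(\mathbf x,\mathbf x')=\sum_ie_i(\mathbf x)e_i(\mathbf x'),\qquad\text{and}\qquad \mathbb E[e_i(\mathbf x)e_j(\mathbf x)]=\lambda_i\mathbf 1\{i=j\}. \tag{2}$$

Throughout, $k>1$, $\delta\in(0,1)$, $t=\ln(1/\delta)$ and $m=\lfloor n/2\rfloor\ge(n-1)/2$. The pairs $X_i=(z_i,z_{m+i})$, $i\le m$, are independent. We write $X_i'$ for independent copies and $\sigma_i$ for independent uniform signs.

Two facts will be used repeatedly. First, (1) is equivalent to $L(f)-\hat L_n(f)\le\max\{L(f)/k,\varepsilon\}$, so it follows from

$$L(f)-\hat L_n(f)\le\frac{L(f)}{2k}+\frac\varepsilon2. \tag{3}$$

Second, $m\hat L_n(g)$ is the average of $\sum_{i\le m}g(X_i)$ over all permutations of the sample. By convexity, any class of bounded functions therefore satisfies

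$$\mathbb E\sup_g e^{m\hat L_n(g)}\le\mathbb E\sup_g\prod_{i=1}^me^{g(X_i)}. \tag{4}$$

## A Basic Generalization Bound

This section needs no Lipschitz assumption, and the later proofs do not depend on it.

**Definition 1** (Liu et al. 2017). *Let $\mathcal L^r=\{a\ell_f: a\in[0,1],\ f\in\mathcal H,\ L((a\ell_f)^2)\le r\}$. The **local ranking Rademacher complexity** is*

$$R_n(\mathcal L^r)=\mathbb E\sup_{g\in\mathcal L^r}\Big|\frac2m\sum_{i=1}^m\sigma_ig(X_i)\Big|.$$

**Lemma 1.** *Let $Z=\sup_g\sum_{i\le m}(L(g)-g(X_i))$, where $g$ ranges over a class of $[0,M]$-valued functions with $L(g^2)\le r$. Then, for $s\ge0$,*

$$\ln\mathbb Ee^{sZ}\le s\,\mathbb EZ+s^2mr/2.$$

*Proof.* By bounded convergence we may take the class finite. Obtain $Z_i$ from $Z=Z_0$ by replacing $X_1,\dots,X_i$ with their copies, and obtain $Z^{(i)}$ by replacing only $X_i$. Put $D_i=Z_{i-1}-Z_i$.

The variable $Z_m$ is an independent copy of $Z$. Swapping $X_i$ and $X_i'$ reverses the sign of $D_i$ and exchanges $Z$ with $Z^{(i)}$. Hence

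$$\mathbb E[(Z-\mathbb EZ)e^{sZ}]=\sum_i\mathbb E[D_ie^{sZ}]=\sum_i\mathbb E\big[(D_i)_+(e^{sZ}-e^{sZ^{(i)}})\big].$$

Let $g$ attain $Z$ and $h$ attain $Z_{i-1}$, with ties broken in a fixed order. Both functions are nonnegative, so

$$(D_i)_+\le h(X_i'),\qquad e^{sZ}-e^{sZ^{(i)}}\le se^{sZ}(Z-Z^{(i)})\le se^{sZ}g(X_i').$$

Now $X_i'$ is independent of $(Z,g,h)$, and $L(gh)\le r$ by Cauchy–Schwarz. Each summand is thus at most $sr\,\mathbb Ee^{sZ}$. This says $\frac{d}{ds}\ln\mathbb Ee^{sZ}\le\mathbb EZ+smr$, and we integrate. □

**Theorem 1.** *Let $r^*>0$ satisfy $R_n(\mathcal L^{r^*})=r^*$, and let $k>\max(1,\frac{\sqrt2}{2M})$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies (1) with*

$$\varepsilon=2kMr^*+\frac{8kM\ln(1/\delta)}{n-1}.$$

*Proof.* Put $r=kM\varepsilon\ge r^*$. Since $\sqrt{r^*/r}\,\mathcal L^r\subseteq\mathcal L^{r^*}$, we have $R_n(\mathcal L^r)\le\sqrt{rr^*}$. Apply Lemma 1 to $\mathcal L^r$. Symmetrization gives

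$$\mathbb EZ\le\mathbb E\sup_g\sum_i\sigma_i\big(g(X_i')-g(X_i)\big)\le mR_n(\mathcal L^r).$$

By (4) and Markov's inequality with $s=\sqrt{2t/(mr)}$, with probability at least $1-\delta$,

$$\sup_{g\in\mathcal L^r}\big(L(g)-\hat L_n(g)\big)\le\sqrt{rr^*}+\sqrt{2rt/m}\le\sqrt{2r(r^*+2t/m)}\le\varepsilon.$$

Given $f$, let $a=k\varepsilon/\max\{k\varepsilon,L(f)\}$. Then $L((a\ell_f)^2)\le aML(f)\le r$, so $a\ell_f\in\mathcal L^r$. Therefore $L(f)-\hat L_n(f)\le\varepsilon/a=\max\{\varepsilon,L(f)/k\}$. □

**Remark 1.** The original statement has $8kMr^*$ in place of $2kMr^*$, and an additional term $6/(n-1)$.

## Tight Generalization Bounds

We now turn to the main theorem. The key point is that a sign takes only two values, so averaging a supremum over one sign involves only two competing functions. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *Let $f$ range over a countable set. Suppose that $w(f)\ge0$, $a_i(f)\in[-\frac12,\frac12]$ and $v_i(f)\in\mathbb R^p$ satisfy $2|a_i(f)-a_i(h)|\le|v_i(f)-v_i(h)|$ for all $i,f,h$. Then, for independent standard Gaussian vectors $\gamma_i$,*

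$$\mathbb E\sup_fw(f)\prod_{i=1}^m\big(1+\sigma_ia_i(f)\big)\le\mathbb E\sup_fw(f)\prod_{i=1}^me^{\langle\gamma_i,v_i(f)\rangle-|v_i(f)|^2/2}.$$

*Proof.* Replace one factor at a time, conditioning on the others and absorbing them into $w$. This reduces the claim to $m=1$.

Write $(1+a(f))/2=\Phi(\beta_f)$, where $\Phi$ is the standard normal distribution function. The left side is then

$$\sup_{f,h}\big[w(f)\Phi(\beta_f)+w(h)(1-\Phi(\beta_h))\big].$$

The Gaussian factor is the density of $Q_f=\mathrm N(v(f),\mathrm{Id})$ with respect to $\mathrm N(0,\mathrm{Id})$. So the right side is at least $w(f)Q_f(A)+w(h)(1-Q_h(A))$ for all $f,h$ and every Borel set $A$.

Fix $f,h$, and write $v(f)-v(h)=D\nu$ with $D\ge0$ and $|\nu|=1$. Both $\beta_f$ and $\beta_h$ lie in $\Phi^{-1}([\frac14,\frac34])\subset[-0.7,0.7]$, where $\Phi'>\frac14$. Hence $|\beta_f-\beta_h|\le2|a(f)-a(h)|\le D$. The half-space $A=\{y:\langle v(f)-y,\nu\rangle\le\beta_f\}$ thus has

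$$Q_f(A)=\Phi(\beta_f),\qquad Q_h(A)=\Phi(\beta_f-D)\le\Phi(\beta_h),$$

which proves the claim. □

On an RKHS, the Gaussian supremum is the maximum of a quadratic.

**Lemma 3.** *Let $b,\tau>0$, and let $Tf=b\,(f(\mathbf x_1),\dots,f(\mathbf x_N))$ for $N$ independent inputs drawn from $P$. If $\gamma\in\mathbb R^N$ is an independent standard Gaussian vector, then*

$$\mathbb E\sup_{f\in\mathcal H}e^{\langle\gamma,Tf\rangle-|Tf|^2/2-\tau\|f\|_K^2/2}\le\prod_i\Big(1+\frac{Nb^2\lambda_i}{\tau}\Big)^{1/2}.$$

*Proof.* Fix the inputs. Let $G$ be their kernel matrix and $\mu_j$ the eigenvalues of $TT^*=b^2G$. In singular bases of $T$, the maximum of the exponent is

$$\sum_j\max_{u\in\mathbb R}\Big(\sqrt{\mu_j}\,\xi_ju-\frac{(\mu_j+\tau)u^2}2\Big)=\sum_j\frac{\mu_j\xi_j^2}{2(\mu_j+\tau)},$$

where the $\xi_j$ are independent standard Gaussians. Its exponential has mean $\prod_j(1+\mu_j/\tau)^{1/2}=\det(\mathrm{Id}+qG)^{1/2}$, where $q=b^2/\tau$.

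Expansion in principal minors, (2), and the Cauchy–Binet formula give

$$\det(\mathrm{Id}+qG)=\sum_{|I|=|J|}q^{|I|}\big[\det(e_i(\mathbf x_j))_{i\in I,j\in J}\big]^2,$$

where $J\subseteq\{1,\dots,N\}$ and $I$ is a set of eigenvalue indices. Expand a squared determinant over pairs of permutations. By independence and (2), only equal permutations contribute to its mean, which is $|I|!\prod_{i\in I}\lambda_i$. For each $I$ there are at most $N^{|I|}/|I|!$ sets $J$. Hence

$$\mathbb E\det(\mathrm{Id}+qG)\le\sum_I\prod_{i\in I}(Nq\lambda_i)=\prod_i(1+Nq\lambda_i).$$

Jensen's inequality for the square root finishes the proof. □

The two lemmas connect the generalization error directly to the eigenvalues.

**Theorem 2.** *Let the loss be $\rho$-Lipschitz and let $\tau>0$. With probability at least $1-\delta$, every $f\in\mathcal H$ satisfies (1) with*

$$\varepsilon=\frac{4kM}{n-1}\Big(\tau\|f\|_K^2+\Lambda+2\ln\frac1\delta\Big),\qquad\text{where}\quad \Lambda=\sum_i\ln\Big(1+\frac{8n\rho^2\lambda_i}{k^2M^2\tau}\Big).$$

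*Proof.* Set $s=1/(2kM)$ and define

$$w(f)=e^{-\tau\|f\|_K^2/2},\qquad p_f=1+s(L(f)-\ell_f),\qquad a_i(f)=s\big(\ell_f(X_i')-\ell_f(X_i)\big).$$

Then $p_f\ge\frac12$ and $|a_i(f)|\le\frac12$. Let $v_i(f)\in\mathbb R^4$ be $4s\rho$ times the vector of values of $f$ at the four inputs in $X_i,X_i'$. The Lipschitz condition and Cauchy–Schwarz give $2|a_i(f)-a_i(h)|\le|v_i(f)-v_i(h)|$. We claim that

$$\begin{aligned}
\mathbb E\sup_fw(f)e^{m\hat L_n(\ln p_f)}
&\le\mathbb E\sup_fw(f)\prod_ip_f(X_i)\\
&\le\mathbb E\sup_fw(f)\prod_i\big(1+\sigma_ia_i(f)\big)\ \le\ e^{\Lambda/2}.
\end{aligned}$$

The first inequality is (4). For the second, $\prod_ip_f(X_i)$ is the mean of $\prod_i(1+a_i(f))$ over the copies. Move that mean outside the supremum, and note that swapping $X_i$ with $X_i'$ reverses the sign of $a_i$. The third is Lemma 2, applied conditionally on the data, followed by Lemma 3 with $N=4m\le2n$ and $b=4s\rho$.

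By Markov's inequality, with probability at least $1-\delta$, every $f$ satisfies

$$\hat L_n(\ln p_f)\le\frac{\tau\|f\|_K^2+\Lambda+2t}{2m}\le\frac{s\varepsilon}2. \tag{5}$$

Abbreviate $L=L(f)$ and $\hat L=\hat L_n(f)$. We may assume $\hat L\le L$, since (1) is trivial otherwise. From $(L-\ell_f)^2\le L(L-\ell_f)+M\ell_f$ we get

$$\hat L_n\big((L-\ell_f)^2\big)\le L(L-\hat L)+M\hat L\le ML.$$

Since $\ln(1+u)\ge u-u^2$ for $u\ge-\frac12$, the left side of (5) is at least $s(L-\hat L)-s^2ML$. Dividing by $s$ gives (3). □

The main theorem follows by choosing $\tau$.

**Theorem 3.** *Let the loss be $\rho$-Lipschitz, and suppose $\lambda_i\le ci^{-\alpha}$ with $\alpha>1$ and $c>0$. Fix $B>0$. With probability at least $1-\delta$, every $f$ with $\|f\|_K\le B$ satisfies*

$$L(f)\le\max\Big\{\frac{k}{k-1}\hat L_n(f),\ \hat L_n(f)+c_1k\Big[\frac1{n-1}\Big]^{\frac\alpha{\alpha+1}}+\frac{8kM\ln(1/\delta)}{n-1}\Big\},$$

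*where $c_1=\frac{5M\alpha^2}{\alpha-1}\big(16c\rho^2B^2/M^2\big)^{1/(\alpha+1)}$. In particular, this holds for $f_S$ with $B^2=M/\lambda$.*

*Proof.* Put $D=\big(16(n-1)c\rho^2B^2/M^2\big)^{1/(\alpha+1)}$, and take $\tau=D/B^2$ in Theorem 2. Then $\tau\|f\|_K^2\le D$. Using $n\le2(n-1)$, $k>1$ and integration by parts,

$$\Lambda\le\sum_{i\ge1}\ln\big(1+(D/i)^\alpha\big)\le D\int_0^\infty\ln(1+x^{-\alpha})\,dx=D\int_0^\infty\frac{\alpha\,dx}{1+x^\alpha}\le\frac{\alpha^2D}{\alpha-1}.$$

Since $\alpha^2/(\alpha-1)\ge4$, we have $\tau\|f\|_K^2+\Lambda\le\frac{5\alpha^2D}{4(\alpha-1)}$, which gives the stated bound. □

Under factorial decay, Theorem 2 gives a remainder $k/n$ up to logarithmic factors. To remove them, we use the minimality of $f_S$ and a one-sided form of chaining with brackets (compare Ossiander 1987).

**Theorem 4.** *Let the loss be $\rho$-Lipschitz, and suppose $\lambda_i\le c/i!$. There is a constant $c_1$, depending only on $M,\rho,\kappa,c,\lambda$, such that with probability at least $1-\delta$, the function $f_S$ satisfies (1) with*

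$$\varepsilon=\frac{k\,\big(c_1+8M\ln(1/\delta)\big)}{n-1}.$$

*Proof.* The constants $C,C'$ below depend only on the five listed parameters. A subscript $\theta$ marks further dependence on $\theta$.

*Approximating $f_S$.* Let $\Pi_d$ be the orthogonal projection onto the span of the $e_i$ with $i\le d$, and let $u=f_S-\Pi_df_S$. Pythagoras' theorem and minimality give

$$\lambda\|u\|_K^2\le\hat L_n(\Pi_df_S)-\hat L_n(f_S)\le\frac{2\rho}n\sum_i|u(\mathbf x_i)|\le\frac{2\rho\|u\|_K}n\sum_i\|(\mathrm{Id}-\Pi_d)K(\cdot,\mathbf x_i)\|_K.$$

By (2), for $d\ge1$,

$$\mathbb E\|u\|_K\le\frac{2\rho}\lambda\Big(\sum_{i>d}\lambda_i\Big)^{1/2}\le\frac{2\rho}\lambda\sqrt{c/d!}. \tag{6}$$

Put $b_j=4^{-j}M$ and $\eta_j=b_j/(8\rho\sqrt\kappa)$. For $j\ge1$, let $d_j$ be the least $d\ge1$ for which the right side of (6) is at most $2^{-j-1}\delta\eta_j$. Since $(\ln d!)/d\to\infty$, for every $\theta>0$ we have

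$$d_j\le\theta t+C_\theta\,j. \tag{7}$$

By Markov's inequality, with probability at least $1-\delta/2$ we have $\|f_S-\Pi_{d_j}f_S\|_K\le\eta_j$ for all $j\ge1$.

Fix an $\eta_j$-net $\mathcal N_j$ of the ball of radius $B=\sqrt{M/\lambda}$ in the range of $\Pi_{d_j}$. Comparing volumes, we may take $|\mathcal N_j|\le(1+2B/\eta_j)^{d_j}\le e^{Cjd_j}$. On the event above, some $f_j\in\mathcal N_j$ lies within $2\eta_j$ of $f_S$, so $|\ell_{f_j}-\ell_{f_S}|\le b_j/2$ everywhere.

*Splitting the loss.* Set $g_0=0$ and $g_j=\max\{g_{j-1},\ell_{f_j}-b_j/2\}$. Then $\ell_{f_S}-b_j\le g_j\le\ell_{f_S}$. Hence $\ell_{f_S}=\sum_{j\ge1}h_j$ uniformly, where $h_j=g_j-g_{j-1}$ takes values in $[0,b_{j-1}]$.

The function $h_j$ is determined by $f_1,\dots,f_j$. It therefore belongs to a deterministic family of at most $e^{Cj^2d_j}$ functions with values in $[0,b_{j-1}]$.

*Summing the errors.* For a fixed $h$ with values in $[0,b]$, take $s=1/(kb)$. From (4) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-sm\hat L_n(h)}\le e^{-sm(1-1/(2k))L(h)}$. So, except with probability $e^{-y}$,

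$$L(h)-\hat L_n(h)\le\frac{L(h)}{2k}+\frac{kby}m.$$

Apply this to every member of the $j$th family with $y_j=t+j+1+Cj^2d_j$. The total failure probability over all $j$ is at most $\delta/2$. Summing over the $h_j$ and using (7),

$$L(f_S)-\hat L_n(f_S)\le\frac{L(f_S)}{2k}+\frac{kM}m\sum_{j\ge1}4^{1-j}y_j\le\frac{L(f_S)}{2k}+\frac{kM}m\Big(\frac43t+C'\theta t+C'_\theta\Big).$$

Choose $\theta=2/(3C')$. This gives (3) with $c_1=4MC'_\theta$. □

### Comparison with Related Work

**The proofs.** The argument of Liu et al. for Theorem 3 combines a Talagrand-type deviation bound, a sub-root fixed point, the contraction inequality, and the kernel complexity estimate of Mendelson (2003). It also passes from a small second moment of $\ell_f$ to a small norm of $f$, which the Lipschitz condition does not justify.

The standard route that avoids this step converts eigenvalues into entropy numbers and then uses chaining and Talagrand's inequality (see Steinwart and Christmann 2008, Chapter 7). The route of Grünwald and Mehta also needs covering numbers and Talagrand's inequality. Our proof of Theorem 3 uses none of these tools, and we know of no earlier proof that avoids them.

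**The confidence term.** The printed $\ln\delta$ is negative and must be read as $t=\ln(1/\delta)$. Its coefficient must also grow with $M$. Take $\ell(f,z,z')=M\mathbf 1\{z\in A\}$ with $P(A)=t/(2n)\le\frac12$. The sample misses $A$ with probability $(1-P(A))^n>\delta$. In that case $\hat L_n(f_S)=0$ while $L(f_S)=Mt/(2n)$. For $M\le1$, our term $8kMt/(n-1)$ is at most the intended original one.

**The constant $c_1$.** In the original Theorems 3 and 4, $c_1$ does not involve $\lambda$. No such constant can work. Let $\mathbf x$ be uniform on $\{1,\dots,2n\}$, and for $a>0$ take

$$K(\mathbf x,\mathbf x')=a\mathbf 1\{\mathbf x=\mathbf x'\},\qquad\lambda=\frac a{2n},\qquad\ell(f,z,z')=\min\{1,|1-f(\mathbf x)|\}.$$

Here $M=\rho=1$. If $\mathbf x$ occurs $n_{\mathbf x}$ times in the sample, the objective is

$$\frac1n\sum_{\mathbf x}\Big(n_{\mathbf x}\min\{1,|1-f(\mathbf x)|\}+\frac{f(\mathbf x)^2}2\Big).$$

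Its minimizer equals $1$ at sampled points and $0$ elsewhere. Thus $\hat L_n(f_S)=0$ and $L(f_S)\ge\frac12$ for every sample.

All $2n$ eigenvalues equal $a/(2n)$, so for small enough $a=a(n)$ both decay hypotheses hold with $c=1$. The printed remainders then tend to zero as $n\to\infty$, a contradiction. The example also refutes the original Theorem 2, whose upper bound on $R_n(\mathcal L^r)$ vanishes as $a\to0$ although the loss class does not depend on $a$.

One may instead read $\mathcal H$ in the original Theorem 3 as a ball of radius $B$. Our Theorem 3 covers that reading too. When $B\le M$ and $c,\rho\ge1$, our $c_1$ is at most $20M\alpha^2c\rho^{2\alpha}/(\alpha-1)$, which is below the printed value $32Mc(4\rho^2)^\alpha/(\alpha-1)$.

## Conclusion

The eigenvalue bound for regularized ranking follows from a comparison between a sign and a Gaussian vector, a determinant calculation, and Markov's inequality. The argument covers every bounded Lipschitz loss, is uniform over the RKHS, and has explicit constants. The local Rademacher bound and the bound for factorial decay also have elementary proofs at their stated rates, once the constants are corrected.

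## References

Agarwal, S., and Niyogi, P. 2009. Generalization bounds for ranking algorithms via algorithmic stability. *Journal of Machine Learning Research* 10:441–474.

Bartlett, P. L.; Bousquet, O.; and Mendelson, S. 2005. Local Rademacher complexities. *The Annals of Statistics* 33(4):1497–1537.

Bobkov, S. G.; Götze, F.; and Houdré, C. 2001. On Gaussian and Bernoulli covariance representations. *Bernoulli* 7(3):439–451.

Boucheron, S.; Lugosi, G.; and Massart, P. 2003. Concentration inequalities using the entropy method. *The Annals of Probability* 31(3):1583–1614.

Chatterjee, S. 2008. A new method of normal approximation. *The Annals of Probability* 36(4):1584–1610.

Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *The Annals of Statistics* 36:844–874.

Grünwald, P. D., and Mehta, N. A. 2017. A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

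Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Kakade, S. M.; Seeger, M. W.; and Foster, D. P. 2005. Worst-case bounds for Gaussian process models. In *Advances in Neural Information Processing Systems 18*.

Liu, Y.; Liao, S.; Lin, H.; Yue, Y.; and Wang, W. 2017. Generalization analysis for ranking using integral operator. In *Proceedings of the Thirty-First AAAI Conference on Artificial Intelligence*.

Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Mendelson, S. 2003. On the performance of kernel classes. *Journal of Machine Learning Research* 4:759–771.

Mourtada, J. 2023. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Ossiander, M. 1987. A central limit theorem under metric entropy with $L_2$ bracketing. *The Annals of Probability* 15(3):897–919.

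Panchenko, D. 2001. A note on Talagrand's concentration inequality for empirical processes. arXiv:math/0405341.

Rejchel, W. 2012. On ranking and generalization bounds. *Journal of Machine Learning Research* 13:1373–1392.

Seeger, M. W.; Kakade, S. M.; and Foster, D. P. 2008. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory* 54(5):2376–2382.

Steinwart, I., and Christmann, A. 2008. *Support Vector Machines*. Springer.
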